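# Large Sample Asymptotics of the Pseudo-Marginal Method with a Fixed Number of Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

The pseudo-marginal algorithm replaces an intractable likelihood by an unbiased estimate. The usual tuning rules treat the error in the log-likelihood as independent of the parameter. Schmon, Deligiannidis, Doucet and Pitt justified this for random effects models with $T$ observations and $N\propto T$ particles, but excluded importance densities that are exact at the limiting parameter value. We show that their conclusion can fail in the excluded case, and determine what replaces it.

For smooth models with an asymptotically normal posterior, a Gaussian random walk proposal and fixed $N$, the rescaled chain approaches a pseudo-marginal chain whose noise variance is quadratic in the parameter. We find the exact polynomial order of its autocorrelations and the exact number of particles above which its asymptotic variance is finite.

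We also give a lower bound for all Metropolis–Hastings proposals and all importance densities that do not vary with the parameter. Let $r$ be the largest ratio of missing to observed information. Under further smoothness conditions, and with the prior restricted to a small fixed neighbourhood of the limiting parameter, the integrated autocorrelation times of all parameter components can be kept bounded in $T$ if and only if $N>r$.

## 1 Introduction

The pseudo-marginal algorithm (Beaumont, 2003; Andrieu & Roberts, 2009) requires its user to choose the number $N$ of Monte Carlo samples in each likelihood estimate. The guidelines of Pitt et al. (2012), Doucet et al. (2015) and Sherlock et al. (2015) model the log-likelihood error as a normal variable whose law is the same at every parameter value. Schmon et al. (2021) derived this model as a large sample limit. For random effects models their limit takes $N\propto T$, so an iteration uses of order $T^2$ draws.

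Their Assumption 3 requires $\sigma(\bar\theta)>0$, where $\sigma^2(\theta)$ is the average variance of a normalized importance weight and $\bar\theta$ is the point at which the posterior concentrates. This condition fails, exactly or asymptotically, in two natural situations. A latent variable may be drawn from a simple distribution that becomes exact when a regression coefficient is zero. Alternatively, the latent variables may be drawn from their conditional distribution at a preliminary estimate of the parameter.

We show that in these situations a fixed $N$ gives a different limiting chain, whose noise varies over the bulk of the posterior (Theorem 1). Its autocorrelations decay as $n^{-\kappa+o(1)}$ for an explicit $\kappa$ (Theorem 2). The condition $\kappa>1$ also governs the finite sample algorithm with a localized prior (Theorem 3).

We then ask how much could be gained from other importance densities or other proposals. If the importance densities do not vary with the parameter, no choice gives an exponent above $N/r$ (Theorem 4). Wide random walks come arbitrarily close to this exponent. Complete proofs are in the supplementary material.

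## 2 The Pseudo-Marginal Algorithm

### 2.1 Background

The observations $Y_1,Y_2,\ldots$ are independent and identically distributed. Each is modelled through a joint density $p(x,y\mid\theta)$ with a latent variable $x\in\mathbb R^k$, where $\theta\in\Theta\subseteq\mathbb R^d$. The posterior density is $\pi_T$. Given positive importance densities $h_t(\cdot\mid\theta)$, the likelihood estimator is

$$
\hat p(Y_{1:T}\mid\theta,U)=\prod_{t=1}^T\frac1N\sum_{i=1}^N\frac{p(U_{t,i},Y_t\mid\theta)}{h_t(U_{t,i}\mid\theta)},
$$

where the $U_{t,i}\sim h_t(\cdot\mid\theta)$ are independent. Write $m_\theta$ for the law of $U$, and set

$$
W=e^Z=\frac{\hat p(Y_{1:T}\mid\theta,U)}{p(Y_{1:T}\mid\theta)},\qquad Q_\theta(\mathrm du)=W\,m_\theta(\mathrm du).
$$

From $(\theta,U)$, the algorithm proposes $\theta'\sim q_T(\theta,\cdot)$ and $U'\sim m_{\theta'}$. It accepts with probability $\min\{1,R(\theta,\theta')W'/W\}$, where $R$ is the exact Metropolis–Hastings ratio. The kernel $P_T$ is reversible for $\pi_T(\mathrm d\theta)Q_\theta(\mathrm du)$. Chains are stationary unless stated otherwise.

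For a reversible kernel $P$, let $\mathcal E(g)=\langle g,(I-P)g\rangle$. For centred $f$, let $\operatorname{var}(f,P)$ be the asymptotic variance of the average $\bar f_n$ of $n$ successive values, and let $\mathrm{IAT}(f,P)=\operatorname{var}(f,P)/\|f\|^2$. The spectral theorem gives

$$
\operatorname{var}(f,P)+\|f\|^2=2\sup_{g\text{ bounded}}\{2\langle f,g\rangle-\mathcal E(g)\}\ \ge\ n\operatorname{var}(\bar f_n).\tag{1}
$$

### 2.2 Literature review

Importance sampling from the conditional law at a reference parameter comes from Monte Carlo maximum likelihood (Thompson & Guo, 1991; Geyer, 1994). Cappé et al. (2002) studied its large sample behaviour and the benefit of a root-$T$ consistent reference value. Other exact kernels also reduce the quadratic cost per iteration (Deligiannidis et al., 2018; Yıldırım et al., 2018). Our subject is the unmodified pseudo-marginal kernel.

The sufficient condition of Deligiannidis & Lee (2018) for finite asymptotic variance asks that $E(W^2)$ be bounded in $\theta$. The main upper bound of Sherlock (2024) asks that the noise be independent of $\theta$. Neither holds for our limiting chain. The holding-time lower bound of Sherlock (2024, Theorem 2) does apply, and we use a version of it for the necessity half of Theorem 2(c).

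Andrieu & Vihola (2015) and Andrieu et al. (2022) give polynomial upper bounds that allow parameter-dependent noise. The comparison argument in the latter paper yields the exponent $p$ when the posterior mean of $E(W^{1+p})$ is finite. For our limiting chain this means $p(1+p)<N/r$, an exponent of order $N^{1/2}$. The exact exponent found here is strictly larger and grows linearly in $N$.

## 3 Large Sample Asymptotics with a Fixed Number of Particles

### 3.1 Notation and assumptions

Throughout, $N\ge1$ is fixed. Convergence in probability and $O_P$ refer to the data. The normal density is $\varphi(\cdot\,;m,\Sigma)$, abbreviated to $\varphi$ in the standard case.

**Assumption 1.** There are an interior point $\bar\theta$ of $\Theta$, a matrix $\Sigma\succ0$ and statistics $\hat\theta_T=\bar\theta+O_P(T^{-1/2})$ such that the posterior density $\tilde\pi_T$ of $\tilde\theta=\sqrt T(\theta-\hat\theta_T)$ converges to $\varphi(\cdot\,;0,\Sigma)$ in $L^1$, in probability.

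**Assumption 2.** The proposal is $\theta'=\theta+\xi/\sqrt T$, where $\xi$ has density $\nu=\varphi(\cdot\,;0,\Lambda)$ and $\Lambda\succ0$.

Call a family of positive densities $h(\cdot\mid y,\theta)$ *regular* if, on a ball about $\bar\theta$, the map $\theta\mapsto h(\cdot\mid y,\theta)^{1/2}\in L^2(\mathrm dx)$ is continuously differentiable, and the squared norm of its derivative is bounded by a function of $y$ that is integrable under the law of $Y_1$. Its score at $\bar\theta$ is $s_h=2h^{-1/2}\partial_\theta h^{1/2}$.

**Assumption 3.** The conditional densities $p(x\mid y,\theta)$ form a regular family.

The missing information is $I_{\rm mis}=E(s_ps_p^\top)$, the expectation being over $Y_1$ and $X\sim p(\cdot\mid Y_1,\bar\theta)$. We consider two schemes.

**(A)** Take $h_t=p(\cdot\mid Y_t,\theta_T^*)$, where $\theta_T^*=\bar\theta+O_P(T^{-1/2})$ may depend on the data. Put $M=I_{\rm mis}$.

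**(B)** Take $h_t=h(\cdot\mid Y_t,\theta)$ for a regular family with $h(\cdot\mid y,\bar\theta)=p(\cdot\mid y,\bar\theta)$. Put $\theta_T^*=\bar\theta$ and $M=E\{(s_p-s_h)(s_p-s_h)^\top\}$.

Scheme (B) is the setting of Schmon et al. (2021) with $\sigma(\bar\theta)=0$. Scheme (A) needs exact conditional draws, but not the constants $p(Y_t\mid\theta_T^*)$, which cancel in the acceptance ratio. In both schemes let $b_T=\sqrt T(\theta_T^*-\hat\theta_T)$, and let $r$ be the largest eigenvalue of $\Sigma M$.

The last assumption is used only for finite sample upper bounds. Let $\chi_t^2(\theta)$ be the variance of $p(U_{t,1}\mid Y_t,\theta)/h_t(U_{t,1}\mid\theta)$, and let

$$
\Theta_\delta=\{\theta:(\theta-\bar\theta)^\top\Sigma^{-1}(\theta-\bar\theta)\le\delta^2\}.
$$

**Assumption 4.** For every $\varepsilon>0$ there are $\delta>0$ and $C_T=O_P(1)$ such that, with probability tending to one, for all $\theta\in\Theta_\delta$,

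$$
\big|\log\tilde\pi_T(\tilde\theta)+\tfrac12\tilde\theta^\top\Sigma^{-1}\tilde\theta\big|\le\varepsilon|\tilde\theta|^2+C_T,\qquad
\sum_{t=1}^T\chi_t^2(\theta)\le\tilde\theta^\top M\tilde\theta+\varepsilon|\tilde\theta|^2+C_T.
$$

### 3.2 Weak convergence in the large sample regime

For $b\in\mathbb R^d$, let $P_b$ be the pseudo-marginal kernel on pairs $(\tilde\theta,z)$ with target $\varphi(\cdot\,;0,\Sigma)$, increment density $\nu$, and proposed noise

$$
Z\mid\tilde\theta\sim\mathcal N\{-v_b(\tilde\theta)/2,\ v_b(\tilde\theta)\},\qquad v_b(\tilde\theta)=\frac{(\tilde\theta-b)^\top M(\tilde\theta-b)}N.
$$

**Theorem 1.** *Suppose Assumptions 1–3 hold and scheme (A) or (B) is used. For every $n$, the bounded Lipschitz distance between the law of $(\tilde\theta_j,Z_j)_{j\le n}$ given the data and the corresponding law under $P_{b_T}$ tends to zero in probability.*

When $M\neq0$, the noise depends on the parameter even in the limit. In scheme (B) the approximating chain also retains a dependence on the data through $b_T$.

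### 3.3 Rate of convergence and the critical number of particles

Suppose $M\ne0$, and define

$$
K(p)=\Sigma^{-1}-\frac pNM-\frac p{1+p}(\Sigma+\Lambda)^{-1},\qquad p\ge0.
$$

The smallest eigenvalue of $K(p)$ decreases strictly from a positive value to $-\infty$. Let $\kappa$ be its unique zero.

**Theorem 2.** *Let $M\ne0$, let $b\in\mathbb R^d$, and let $f$ be a nonzero linear function of $\tilde\theta$. The chain $P_b$ has the following properties.*

*(a) $\operatorname{cov}\{f(\tilde\theta_0),f(\tilde\theta_n)\}=n^{-\kappa+o(1)}$ as $n\to\infty$.*

*(b) From any compactly supported initial law with bounded density relative to the invariant law, the total variation distance to equilibrium after $n$ steps is $n^{-\kappa+o(1)}$.*

*(c) $\mathrm{IAT}(f,P_b)<\infty$ if and only if $\kappa>1$.*

For the usual choice $\Lambda=\ell^2\Sigma/d$, the exponent solves

$$
\frac1\kappa=\frac rN+\frac{d}{(1+\kappa)(d+\ell^2)},
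$$

so that

$$
\kappa>1\iff N>\frac{2d+2\ell^2}{d+2\ell^2}\,r.\tag{2}
$$

As $\ell\to\infty$, the exponent increases to $N/r$.

Weak convergence alone gives no upper bound on asymptotic variances. The next result transfers the threshold to the algorithm itself.

**Theorem 3.** *In the setting of Theorem 1, let $M\ne0$ and let $f$ be nonzero and linear.*

*(a) If $\kappa\le1$ and $\int|\tilde\theta|^2\tilde\pi_T=O_P(1)$, then $\mathrm{IAT}(f,P_T)\to\infty$ in probability.*

*(b) If $\kappa>1$, Assumption 4 holds, and the prior is restricted to $\Theta_\delta$ for a sufficiently small fixed $\delta>0$, then $\mathrm{IAT}(f,P_T)=O_P(1)$.*

The restriction in (b) changes the posterior by $o_P(1)$ in total variation. Section 5.2 shows that it cannot simply be dropped.

### 3.4 A lower bound for parameter-free importance densities

Call the importance densities *parameter-free* if they do not depend on $\theta$. They may depend on $t$, on $T$ and on all the data, and need not be smooth.

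**Theorem 4.** *Suppose Assumptions 1 and 3 hold and $\int|\tilde\theta|^2\tilde\pi_T=O_P(1)$. Let $r>0$ be the largest eigenvalue of $\Sigma I_{\rm mis}$, with eigenvector $e$, and let $f$ be linear with $f(e)\ne0$. There are $c_0>0$ and $n_0$, depending only on $\Sigma,I_{\rm mis},N$ and $f$, with the following property.*

*For any parameter-free importance densities, any proposal kernels $q_T$ and any fixed $n\ge n_0$, with probability tending to one as $T\to\infty$,*

$$
\min\big[\operatorname{cov}\{f(\tilde\theta_0),f(\tilde\theta_{2n})\},\ \operatorname{var}(\bar f_n)\big]\ \ge\ c_0\,n^{-N/r}(\log n)^{1/2}.
$$

*In particular, if $N\le r$ then $\mathrm{IAT}(f,P_T)\to\infty$ in probability.*

Some restriction on the importance densities is unavoidable, since $h_t=p(\cdot\mid Y_t,\theta)$ has no noise. Combining Theorem 4 with Theorem 3(b) and (2) for large $\ell$ gives a sharp statement.

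**Corollary 1.** *Suppose Assumptions 1 and 3 hold, and Assumption 4 holds for scheme (A). Let $f$ and $r$ be as in Theorem 4. Fix $N$ and restrict the prior to a sufficiently small $\Theta_\delta$. Then some choice of proposals and parameter-free importance densities gives $\mathrm{IAT}(f,P_T)=O_P(1)$ if and only if $N>r$.*

In a regular, correctly specified model, $r=\gamma/(1-\gamma)$. Here $\gamma$ is the largest fraction of missing information, which also governs the EM algorithm (Dempster et al., 1977).

## 4 Outline of the Proofs of the Main Results

Theorem 1 follows by coupling from a local central limit theorem.

**Proposition 1.** *In the setting of Theorem 1, put $v=v_{b_T}(\tilde\theta)$. The laws of $Z$ under $m_\theta$ and $Q_\theta$ are within $o_P(1)$ of $\mathcal N(-v/2,v)$ and $\mathcal N(v/2,v)$ respectively, in bounded Lipschitz distance and uniformly for bounded $\tilde\theta$.*

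For Theorem 2, change coordinates so that $\Sigma=I$, drop tildes, and put $V=M/N$ and $G=V^{1/2}$. We represent the noise by a standard normal vector $u\in\mathbb R^d$, writing

$$
x=(\theta,u),\qquad z=u^\top G(\theta-b)-\tfrac12|G(\theta-b)|^2,\qquad H(x)=z-\tfrac12|\theta|^2.
$$

Then $P_b$ is the image of the Metropolis–Hastings kernel $P$ with proposal $\nu(\theta'-\theta)\varphi(u')$ and Gaussian target $\mu(x)=\varphi(\theta)\varphi\{u-G(\theta-b)\}$. Accepted moves have density

$$
c(x,x')=(2\pi)^{-d/2}\varphi(u)\varphi(u')\,\nu(\theta'-\theta)\min\{e^{H(x)},e^{H(x')}\}.\tag{3}
$$

The acceptance probability from $x$ is $\alpha(x)=\int c(x,x')\,\mathrm dx'/\mu(x)$.

**Proposition 2.** *As $t\to\infty$, $\mu(\alpha\le1/t)=t^{-\kappa+o(1)}$. For nonzero linear $f$, the same holds for $\mu(\alpha\le1/t,\ |f|\ge c_f)$ with some $c_f>0$.*

The function $c$ is a minimum of two Gaussian densities, so it is strongly log-concave. This allows us to show that long holding times determine the rate.

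**Proposition 3.** *For each $p<\kappa$ there is $C$ such that, for all bounded $g$ and all $t\ge1$,*

$$
\operatorname{var}_\mu(g)\le t\,\mathcal E(g)+Ct^{-p}\|g\|_\infty^2.
$$

Theorem 3(b) uses a path argument in the manner of Diaconis & Stroock (1991). Theorem 4 follows the normalized sum of the scores of all $NT$ particles. Asymptotically this sum has variance one in a proposed array and $1+r/N$ at stationarity, so the array behaves like an independence sampler whose proposal is too narrow.

## 5 Random Effects Models

### 5.1 Verifying the assumptions

Assumption 1 is a Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1). Given Assumption 1, the first part of Assumption 4 follows from Taylor's theorem under three conditions near $\bar\theta$:

- the prior density is bounded above and away from zero;
- the marginal score at $\bar\theta$ is centred with finite variance;
- the Hessian of $\log p(y\mid\theta)$ is continuous, is dominated by an integrable function, and has mean $-\Sigma^{-1}$ at $\bar\theta$.

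For the second part in scheme (A), suppose that $p(x\mid y,\theta)$ is continuously differentiable in $\theta$. Suppose also that

$$
I_y(\theta,\eta)=\int\frac{\partial_\theta p(x\mid y,\theta)\,\partial_\theta p(x\mid y,\theta)^\top}{p(x\mid y,\eta)}\,\mathrm dx
$$

is continuous and dominated by an integrable function near $(\bar\theta,\bar\theta)$. Jensen's inequality gives

$$
\chi_t^2(\theta)\le\int_0^1(\theta-\theta_T^*)^\top I_{Y_t}\{\theta_T^*+s(\theta-\theta_T^*),\theta_T^*\}(\theta-\theta_T^*)\,\mathrm ds,
$$

and the uniform law of large numbers completes the verification.

### 5.2 A Gaussian model

The toy example of Schmon et al. (2021) has $X\sim\mathcal N(\theta,1)$ and $Y\mid X\sim\mathcal N(X,1)$. Here $\Sigma=2$ and $I_{\rm mis}=1/2$, so $r=1$. In scheme (A), $\chi_t^2(\theta)=\exp\{(\theta-\theta_T^*)^2/2\}-1$, and all our assumptions hold with a flat or normal prior.

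By Theorem 4, one particle fails for every parameter-free importance density and every proposal. With two particles and their choice $\ell=2$, scheme (A) has $\kappa\approx1.75$. The least admissible $N$ in Corollary 1 is therefore two.

With an unrestricted flat prior, however, $E(W^2)\ge N^{-T}\exp\{T(\theta-\theta_T^*)^2/2\}$ on the whole real line. The random walk chain then has infinite asymptotic variance for $f(\theta)=\theta$ at every $T$, by Sherlock (2024, Theorem 2). Thus some global condition is needed in Theorem 3(b).

### 5.3 Logistic regression with measurement error

Let $X\sim\mathcal N(0,1)$. Given $X$, we observe independently $Y^{(1)}\sim\mathcal N(X,\tau^2)$ and a binary response $Y^{(2)}$ with log odds $\theta X$. A natural importance density is the law of $X$ given $Y^{(1)}$. It is exact at $\theta=0$, so scheme (B) applies when the covariate has no effect.

The derivatives in Section 5.1 are dominated by $C\exp(C|Y^{(1)}|)$. Uniformly consistent tests exist because $E(Y^{(1)}Y^{(2)})$ is strictly increasing in $\theta$. Our assumptions therefore hold for a positive continuous prior density.

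At $\bar\theta=0$, the marginal and conditional scores are

$$
(Y^{(2)}-\tfrac12)\,E(X\mid Y^{(1)}),\qquad (Y^{(2)}-\tfrac12)\{X-E(X\mid Y^{(1)})\}.
$$

Hence $\Sigma=4(1+\tau^2)$, $M=\tau^2/\{4(1+\tau^2)\}$ and $r=\tau^2$.

## 6 Consequences for Tuning

For $d=1$, Schmon et al. (2021) recommend $\ell=2.05$ and a noise standard deviation of $1.16$ at the posterior mean. At this step size, (2) requires $N$ to exceed approximately $1.106\,r$.

Apply their rule to the limiting noise in Section 5.3, ignoring the rounding of $N$. It selects $N=r\zeta^2/1.16^2$, where $\zeta=b_T/\sqrt\Sigma$ is asymptotically standard normal. This is below the threshold when $|\zeta|<1.22$. For about 78% of data sets, the rule therefore selects a limiting chain with infinite asymptotic variance.

In scheme (A) with $\theta_T^*=\hat\theta_T$, the limiting noise at the centre of the posterior is zero whatever the value of $r$. In these settings the noise should be measured through its curvature $M/N$, and $N$ should be checked against (2). We do not determine the cost-optimal $N$ above this threshold.

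# Supplementary Material

## S1 Preliminaries

The letter $C$ denotes a finite constant that may change between lines. Put $\Delta_T=\sqrt T(\hat\theta_T-\bar\theta)$.

We use the following reduction. By tightness, it suffices to work on the event that $\Delta_T$, $b_T$ and any other quantities assumed to be $O_P(1)$ are bounded by a fixed constant. Every subsequence has a further subsequence along which the $L^1$ convergence in Assumption 1 holds almost surely. We may therefore fix a data sequence for which this convergence and countably many strong laws hold, and pass freely to further subsequences. In particular, we may assume $\Delta_T\to\Delta$ and $b_T\to b$.

Write $p_{t,a}=p(\cdot\mid Y_t,\bar\theta+a/\sqrt T)$. Almost surely, for every $L$,

$$
\frac1T\sum_{t=1}^T\sup_{|a|\le L}\big\|2\sqrt T\,(p_{t,a}^{1/2}-p_{t,0}^{1/2})-a^\top s_p\,p_{t,0}^{1/2}\big\|_2^2\to0.\tag{4}
$$

Indeed, for large $T$ each summand is at most $4L^2$ times the squared oscillation of the $L^2$ derivative over the ball of radius $1/j$ about $\bar\theta$. Apply the strong law for each $j$, then let $j\to\infty$ by dominated convergence. The same argument applies to any regular family.

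By (4) and the Cauchy–Schwarz inequality, uniformly for bounded $a$,

$$
\frac1T\sum_{t=1}^T\big\|\sqrt T(p_{t,a}-p_{t,0})-a^\top s_p\,p_{t,0}\big\|_1\to0.\tag{5}
$$

## S2 Proof of Theorem 1

*Proof of Proposition 1.* We adapt the square-root expansion used to prove local asymptotic normality (van der Vaart, 1998, Theorem 7.2). Set $h=p$ in scheme (A), and define $h_{t,a}$ in the same way as $p_{t,a}$.

Let $a_T\to a$ and $a_T'\to a'$. Draw $U_{t,i}\sim h_{t,a_T'}$, and put

$$
\zeta_{t,i}=(p_{t,a_T}/h_{t,a'_T})^{1/2}(U_{t,i})-1,\qquad D=a^\top s_p-a'^\top s_h,\qquad v=E(D^2)/N.
$$

Then $E\zeta_{t,1}=-E\zeta_{t,1}^2/2$, and (4) gives $\sum_tE\zeta_{t,1}^2\to Nv/4$.

To check Lindeberg's condition, let $A_t=\{|\zeta_{t,1}|>\varepsilon\}$. By (4), for any $L$,

$$
\sum_tE(\zeta_{t,1}^2;A_t)\le o(1)+\frac1T\sum_t\int D^21_{\{|D|>L\}}\,p_{t,0}+\frac{L^2}T\sum_tp_{t,0}(A_t).
$$

The last term tends to zero because

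$$
p_{t,0}(A_t)\le\varepsilon^{-2}E\zeta_{t,1}^2+\|h_{t,a_T'}-p_{t,0}\|_1.
$$

The upper limit of the middle term tends to zero as $L\to\infty$, by the strong law and the bound $|D|\le C(|s_p|+|s_h|)$.

Let bars denote averages over $i$. Since $N$ is fixed, $\bar\zeta_t$ also satisfies Lindeberg's condition. The central limit theorem gives

$$
\sum_t2\bar\zeta_t\Rightarrow\mathcal N(-Nv/4,v).
$$

Lindeberg's condition also gives, in probability,

$$
\max_{t,i}|\zeta_{t,i}|\to0,\qquad\sum_t\overline{\zeta_t^2}\to Nv/4,\qquad\sum_t\bar\zeta_t^{\,2}\to v/4.
$$

Consequently

$$
Z=\sum_t\log\big(1+2\bar\zeta_t+\overline{\zeta_t^2}\big)=\sum_t\big(2\bar\zeta_t+\overline{\zeta_t^2}-2\bar\zeta_t^{\,2}\big)+o_p(1)\Rightarrow\mathcal N(-v/2,v).
$$

Both $e^Z$ and its limit have mean one. Hence $e^Z$ is uniformly integrable, and the tilted laws converge to $\mathcal N(v/2,v)$.

Now take $a_T=\tilde\theta_T+\Delta_T$ for any convergent sequence $\tilde\theta_T\to\tilde\theta$. Take $a_T'=b_T+\Delta_T$ in scheme (A) and $a_T'=a_T$ in scheme (B). In both cases $v=v_b(\tilde\theta)$. Since the sequence was arbitrary, the convergence is locally uniform. ∎

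*Proof of Theorem 1.* Pass to a subsequence along which $\tilde\pi_T$ also converges almost everywhere. Couple the initial parameters of $P_T$ and $P_b$ so that they agree with probability tending to one. Use common increments $\xi_j$ and common acceptance uniforms. Generate the initial and proposed noises by applying their quantile functions to further common uniforms.

Every parameter proposed in the first $n$ steps has the form $\tilde\theta_0+\sum_{j\in J}\xi_j$ with $J\subseteq\{1,\ldots,n\}$. Almost surely, the target densities converge at these finitely many points. The noise quantiles converge there by the preceding proof. Thus all possible acceptance ratios converge, and ties with the acceptance uniforms have probability zero.

The coupled paths therefore converge in probability. The same argument shows that the chain $P_{b_T}$ converges to $P_b$. ∎

## S3 Proof of Theorem 2

We use the notation of Section 4. The kernels $\nu(\theta'-\theta)$ and $\min(s,t)$ are positive definite, so (3) is positive definite. Hence $P$ is a positive operator, and

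$$
\mathcal E(g)=\tfrac12\iint c(x,x')\{g(x')-g(x)\}^2\,\mathrm dx\,\mathrm dx'\le\mu(\alpha g^2).\tag{6}
$$

Bounding the minimum in (3) by its second argument gives

$$
\alpha(x)\le e^{-z}\,\varphi(\theta;0,I+\Lambda)/\varphi(\theta).\tag{7}
$$

### S3.1 Proof of Proposition 2

*Step 1: bounds on the acceptance probability.* Define

$$
H_0(x)=u^\top G\theta-\tfrac12\theta^\top(I+V)\theta,\qquad J(x)=\tfrac12|u|^2-H_0(x)=\tfrac12|\theta|^2+\tfrac12|u-G\theta|^2.
$$

Both $|H-H_0|$ and $|\log\mu+J|$ are at most $C(1+|x|)$. For $0\le s\le1$, put

$$
F_s(x,x')=\tfrac12(\theta'-\theta)^\top\Lambda^{-1}(\theta'-\theta)+\tfrac12|u'|^2+s\{H_0(x)-H_0(x')\}.
$$

This is affine in $s$ and uniformly strongly convex in $x'$. Minimizing over $u'$ and then $\theta'$ gives

$$
\Psi_s(x):=\min_{x'}F_s(x,x')=sH_0(x)+\tfrac12\theta^\top(\Lambda+B_s^{-1})^{-1}\theta,\qquad B_s=sI+s(1-s)V,
$$

with $\Psi_0=0$. By the minimax theorem,

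$$
\Psi(x):=\min_{x'}\max(F_0,F_1)=\max_{0\le s\le1}\Psi_s(x).
$$

Comparison with $x'=0$ shows that the minimizer in this display has norm at most $C|x|$. The function $\alpha(x)$ is a constant multiple of $\int\exp[-F_0-\{H(x)-H(x')\}_+]\,\mathrm dx'$. Integrating over the unit ball about the minimizer gives the first inequality below, and (7) gives the second:

$$
e^{-\Psi(x)-C(1+|x|)}\le\alpha(x)\le e^{-\Psi_1(x)+C(1+|x|)}.\tag{8}
$$

*Step 2: reduction to $s=1$.* Maximizing over $u$ shows that, for $0<s\le1$, the quadratic form $p\Psi_s-J$ is negative definite exactly when

$$
(1+ps)(I-psV)\succ p(\Lambda+B_s^{-1})^{-1}.\tag{9}
$$

At $s=1$ this says $K(p)\succ0$. We claim that (9) holds for every $s$ when $0<p<\kappa$.

Put $m=1/p$. Since $K(p)\succ0$, the eigenvalues of $V$ lie in $[0,m)$. After inverting both sides, (9) becomes $\Lambda\succ R_s(V)$, where

$$
R_s(a)=\frac p{(1+ps)(1-psa)}-\frac1{s(1+a-sa)}.
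$$

Partial fractions give

$$
(1+a)R_s(a)=-\frac m{s(s+m)}+\beta(a)\,\frac{a(1+a-m)}{m-a},\qquad\beta(a)=\frac{m-a}{(m-sa)(1+a-sa)}.
$$

On $[0,m)$, the function $\beta$ is nonincreasing with values in $(0,1]$. It equals one when $s=1$.

Let $\beta_0=\beta\{(m-1)_+\}$. The factor multiplying $\beta(a)$ is nonpositive for $a\le m-1$ and nonnegative for $a\ge m-1$. Replacing $\beta(a)$ by $\beta_0$ therefore cannot decrease the second term. The first term is at most $-\beta_0m/(1+m)$. Thus $R_s\le\beta_0R_1$ on $[0,m)$, and

$$
R_s(V)\preceq\beta_0R_1(V)\prec\beta_0\Lambda\preceq\Lambda.
$$

This proves the claim, without requiring $V$ and $\Lambda$ to commute.

*Step 3: the upper bound.* For $0<p<\kappa$, Step 2 and compactness of $[0,1]$ give $p\Psi-J\le-\varepsilon|x|^2$ for some $\varepsilon>0$. By (8), $\mu(\alpha^{-p})<\infty$. Markov's inequality gives $\mu(\alpha\le1/t)\le Ct^{-p}$.

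*Step 4: the lower bound.* Take $\theta_0\ne0$ with $K(\kappa)\theta_0=0$, and put $x_0=(\theta_0,(1+\kappa)G\theta_0)$. Then $\kappa\Psi_1(x_0)=J(x_0)>0$. Rescale $x_0$ so that $\Psi_1(x_0)=1$.

For $\rho\ge1$, on the unit ball about $\rho x_0$,

$$
\alpha\le e^{-\rho^2+C\rho},\qquad\mu\ge e^{-\kappa\rho^2-C\rho}.
$$

For small enough $c_f$, we have $|f|\ge c_f$ on at least half the volume of every unit ball. Choosing $\rho^2-C\rho=\log t$ completes the proof. ∎

### S3.2 Proof of Proposition 3

We use the following form of the inequality of Brascamp & Lieb (1976). If a probability density on a convex body is proportional to $e^{-F}$, and $F-\varepsilon_0|\cdot|^2/2$ is convex, then $\operatorname{var}(g)\le\varepsilon_0^{-1}E|\nabla g|^2$ for Lipschitz $g$.

The function $-\log c$ is the maximum of two strongly convex quadratics on $\mathbb R^{4d}$. It therefore satisfies this condition for some $\varepsilon_0>0$.

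Let $D\subset\mathbb R^{2d}$ be the centred ball of radius $L\ge1$. For $x\in D$, define

$$
\eta(x)=\int_Dc(x,x')\,\mathrm dx',\qquad\bar g(x)=\frac1{\eta(x)}\int_Dc(x,x')g(x')\,\mathrm dx'.
$$

On $D\times D$, the function $\log c$ is $CL$-Lipschitz. Hence $\bar g$ is Lipschitz and, almost everywhere,

$$
\nabla\bar g(x)=\frac1{\eta(x)}\int_D\{g(x')-\bar g(x)\}\,\nabla_x\log c(x,x')\,c(x,x')\,\mathrm dx'.
$$

The Cauchy–Schwarz inequality, and the fact that a mean minimizes squared error, give

$$
\int_D|\nabla\bar g|^2\eta\le CL^2\mathcal E(g),\qquad\int_D(g-\bar g)^2\eta\le2\mathcal E(g).
$$

Apply the Brascamp–Lieb inequality to $(x,x')\mapsto\bar g(x)$ under the normalized restriction of $c$ to $D\times D$. With $g_D$ denoting its mean, we obtain

$$
\int_D(g-g_D)^2\eta\le CL^2\mathcal E(g),\qquad|g_D|\le\|g\|_\infty.
$$

Let $A=\{x\in D:\eta(x)\ge\mu(x)/t\}$. If $x\notin A$, then $x\notin D$, or $\alpha(x)\le2/t$, or $\int_{D^c}c(x,x')\,\mathrm dx'>\mu(x)/t$. By symmetry of $c$ and Markov's inequality,

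$$
\mu(A^c)\le\mu(\alpha\le2/t)+(1+t)\mu(D^c).
$$

Take $L$ to be a sufficiently large multiple of $(\log t)^{1/2}$. Proposition 2 then yields

$$
\operatorname{var}_\mu(g)\le\mu\{(g-g_D)^2\}\le Ct(\log t)\,\mathcal E(g)+t^{-\kappa+o(1)}\|g\|_\infty^2.
$$

Taking $Ct\log t$ as the new value of $t$ proves the result for large $t$. Enlarging the constant covers all $t\ge1$. ∎

### S3.3 Completion of the proof

*Upper bounds in (a) and (b).* We use the standard iteration of a weak Poincaré inequality (Röckner & Wang, 2001; Andrieu et al., 2022). Let $g$ be centred with $\|g\|_\infty\le1$, and put $a_n=\|P^ng\|^2$. Positivity gives $\mathcal E(P^ng)\le a_n-a_{n+1}$. Proposition 3 then gives

$$
a_n\le t(a_n-a_{n+1})+Ct^{-p},\qquad\text{and hence}\qquad a_n\le e^{-n/t}+Ct^{-p}.
$$

Take $t=n^{1-\varepsilon}$, with $\varepsilon$ small and $p$ close to $\kappa$. Uniformly over centred bounded $g$,

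$$
\|P^ng\|^2\le n^{-\kappa+o(1)}\|g\|_\infty^2.
$$

For linear $f$, truncate at $\pm\log n$ and centre. The $L^2$ error is smaller than every power of $1/n$, so $\|P^nf\|^2\le n^{-\kappa+o(1)}$. Both upper bounds now follow from

$$
|\langle g_1,P^ng_2\rangle|\le\|P^{\lfloor n/2\rfloor}g_1\|\,\|P^{\lfloor n/2\rfloor}g_2\|.
$$

For (a), take $g_1=g_2=f$. For (b), take $g_1$ to be the initial density minus one and $g_2$ a centred indicator.

*Lower bound in (a).* Let $A=\{\alpha\le n^{-1-\varepsilon},\ |f|\ge c_f\}$ and $g=\operatorname{sign}(f)1_A$. From $A$, the probability of a move within $n$ steps is at most $n^{-\varepsilon}$. Hölder's inequality gives, for any $j>1$,

$$
\langle g,P^nf\rangle\ge c_f\mu(A)-2\|f\|_{L^j}\{n^{-\varepsilon}\mu(A)\}^{1-1/j}.
$$

Since $\mu(A)=n^{-(1+\varepsilon)\kappa+o(1)}$, the last term is $o\{\mu(A)\}$ for large fixed $j$. By positivity,

$$
\langle g,P^nf\rangle^2\le\langle g,P^ng\rangle\langle f,P^nf\rangle\le\mu(A)\langle f,P^nf\rangle.
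$$

Thus $\langle f,P^nf\rangle\ge c_f^2\mu(A)/2$ for large $n$. Let $\varepsilon\downarrow0$.

*Lower bound in (b).* The function $\alpha$ depends only on $(\theta,z)$, and is continuous and positive. For large $n$, the set $A=\{\alpha\le n^{-1-\varepsilon}\}$ is therefore disjoint from the initial support. By reversibility and boundedness of the initial density, the probability of being in $A$ at time $n$ is at most $Cn^{-\varepsilon}\mu(A)$. The total variation distance is then at least $\mu(A)/2$, and Proposition 2 applies.

*Part (c).* If $\kappa>1$, the covariances are summable by (a). Conversely, use (6) in (1), with $g$ a truncation of $f/\alpha$. Together with (7), this gives

$$
\tfrac12\{\operatorname{var}(f,P)+\|f\|^2\}\ge\mu(f^2/\alpha)\ge\int f(\theta)^2\frac{\varphi(\theta)^2e^{v_b(\theta)}}{\varphi(\theta;0,I+\Lambda)}\,\mathrm d\theta.
$$

The exponent in the integrand is $-\theta^\top K(1)\theta$ plus an affine function. If $\kappa\le1$, then $K(1)$ has a nonpositive eigenvalue. The integral diverges along almost every line in the corresponding direction. ∎

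## S4 Proof of Theorem 3

*Part (a).* Work along a subsequence as in Section S1. Variance is lower semicontinuous under weak convergence. By Theorem 1, for each $n$ the lower limit of $n\operatorname{var}(\bar f_n)$ is at least its value under $P_b$.

That value tends to infinity with $n$, because the covariances under $P_b$ are nonnegative and not summable. The posterior variance is bounded, so (1) proves the claim.

*Part (b).* Use $\sqrt T\,\Sigma^{-1/2}(\theta-\bar\theta)$ as the coordinate, again called $\theta$. The support is now $\{|\theta|\le\delta\sqrt T\}$. Write $\pi$ for the restricted posterior, centre $f$ under $\pi$, and put

$$
w(\theta)=E_{Q_\theta}(W)=\prod_t\{1+\chi_t^2(\theta)/N\}.
$$

By Assumption 4, for any prescribed $\varepsilon>0$ and all sufficiently small $\delta$, we have on the support

$$
\big|\log\pi(\theta)+\tfrac12|\theta|^2\big|\le\varepsilon|\theta|^2+C,\qquad\log w(\theta)\le\theta^\top V\theta+\varepsilon|\theta|^2+C.\tag{10}
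$$

All constants below are uniform in $T$ on the bounded events of Section S1.

Put $A=(I+\Lambda)^{-1}$, so that $\|A\|<1$. Fix an integer $j_0\ge2$. Draw $\vartheta_0\sim\pi$ and independent vectors $\zeta_j$ uniform on the unit ball, and set

$$
\vartheta_j=A^j\vartheta_0+\zeta_j\quad(1\le j<j_0),\qquad\vartheta_{j_0}=\zeta_{j_0}.
$$

These points lie in the support for large $T$. Given them, draw $U_j\sim Q_{\vartheta_j}$ independently. The last state is independent of $\vartheta_0$, so for bounded $g$,

$$
\langle f,g\rangle=\sum_{j<j_0}E\big[f(\vartheta_0)\{g(\vartheta_j,U_j)-g(\vartheta_{j+1},U_{j+1})\}\big].\tag{11}
$$

The Dirichlet form of $P_T$ is

$$
\mathcal E(g)=\tfrac12\int\nu(\theta'-\theta)\min\Big\{\frac{\pi(\theta)}{W'},\frac{\pi(\theta')}W\Big\}\{g(\theta',u')-g(\theta,u)\}^2\,Q_\theta(\mathrm du)\,Q_{\theta'}(\mathrm du')\,\mathrm d\theta\,\mathrm d\theta'.
$$

Let $D_j$ be the density of the measure $E\{|f(\vartheta_0)|;(\vartheta_j,\vartheta_{j+1})\in\cdot\}$. By the Cauchy–Schwarz inequality, the $j$th term of (11) is at most $\{2\mathcal E(g)\Gamma_j\}^{1/2}$ in absolute value, where

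$$
\Gamma_j=\iint\frac{D_j(\theta,\theta')^2}{\nu(\theta'-\theta)}\Big\{\frac{w(\theta)}{\pi(\theta')}+\frac{w(\theta')}{\pi(\theta)}\Big\}\,\mathrm d\theta\,\mathrm d\theta'.
$$

Since $|\vartheta_0|\ge(|\vartheta_j|-1)\|A\|^{-j}$, the first bound in (10) gives

$$
D_j(\theta,\theta')\le C_j\exp\{-(\tfrac12-2\varepsilon)\|A\|^{-2j}|\theta|^2\}.\tag{12}
$$

For $j<j_0-1$, the density $D_j$ vanishes unless $|\theta'-A\theta|\le2$. Use $I-A=\Lambda A$ and $A\Lambda A=A-A^2$. Up to factors $C\exp(C\varepsilon|\theta|^2+C|\theta|)$, the two terms in the integrand are bounded by $\exp(-\theta^\top K_1\theta)$ and $\exp(-\theta^\top K_2\theta)$, where

$$
K_1=I-V-\tfrac12A,\qquad K_2=\tfrac12(I-A+A^2)-AVA.
$$

Here $K_1=K(1)\succ0$. Consequently $AVA\prec A^2-A^3/2$, and

$$
K_2\succ\tfrac12(I-A)(I-A^2)\succ0.
$$

The coefficient of $\varepsilon|\theta|^2$ above is bounded independently of $\varepsilon$ and $j$. For small enough $\varepsilon$, these $\Gamma_j$ are therefore bounded.

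For $j=j_0-1$ we have $|\theta'|\le1$. The factors other than $D_j^2$ are at most $Ce^{C|\theta|^2}$, with $C$ independent of $j_0$. By (12), this last integral is bounded if $j_0$ is large enough.

We have shown that $|\langle f,g\rangle|\le C\mathcal E(g)^{1/2}$. By (1), the asymptotic variance is bounded. The posterior variance is bounded away from zero by Assumption 1. ∎

## S5 Proof of Theorem 4

Write $m$ for the law of a proposed array, which does not depend on $\theta$. Let $f_T=f-\tilde\pi_T(f)$. Along the subsequences of Section S1, $f_T$ is uniformly integrable and $\tilde\pi_T(f)\to0$.

Let $B$ be an event determined by the initial state, and suppose that $E\{f_T(\tilde\theta_j);B\}\ge\omega>0$ for all $j\le n$. The covariance at lag $2n$ equals $\|P_T^nf_T\|^2$, so the Cauchy–Schwarz inequality gives

$$
\min\big[\operatorname{cov}\{f(\tilde\theta_0),f(\tilde\theta_{2n})\},\ \operatorname{var}(\bar f_n)\big]\ge\omega^2/\operatorname{pr}(B).\tag{13}
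$$

Pass to a subsequence along which $T^{-1}\sum_t\|h_t-p_{t,0}\|_{\rm tv}$ converges. There are two cases.

*Case 1: the limit is positive.* Under $Q_\theta$ the blocks $U_t$ are independent. In each block, one uniformly chosen particle has density $p(\cdot\mid Y_t,\theta)$, and the others have density $h_t$.

Looking at the first particle shows that the laws of a block under $Q_\theta$ and $m$ are at total variation distance at least $\|p(\cdot\mid Y_t,\theta)-h_t\|_{\rm tv}/N$. The Hellinger affinity is at most one minus half the squared total variation distance. By (5), for each fixed $\tilde\theta$,

$$
E_m(W^{1/2})\le\exp\Big\{-\frac1{2N^2}\sum_t\|p(\cdot\mid Y_t,\theta)-h_t\|_{\rm tv}^2\Big\}\to0.
$$

Let $\bar R(\theta)=\int q_T(\theta,\mathrm d\theta')R(\theta,\theta')$, so that $\pi_T(\bar R)\le1$. The acceptance probability from $(\theta,U)$ is at most $\min\{1,\bar R(\theta)/W\}\le\{\bar R(\theta)/W\}^{1/2}$. Its stationary mean is therefore at most

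$$
\Big[\int\{E_m(W^{1/2})\}^2\,\pi_T(\mathrm d\theta)\Big]^{1/2}\to0.
$$

Take $B=\{f(\tilde\theta_0)>0\}$. By uniform integrability, $E\{f_T(\tilde\theta_j);B\}$ tends to a positive constant that does not depend on $j$. Thus (13) gives a positive lower bound independent of $n$, which suffices.

*Case 2: the limit is zero.* Normalize $e$ so that $e^\top I_{\rm mis}e=1$, and put $\varrho=r/N$. Let $\psi_t$ be the function $e^\top s_p$ for observation $Y_t$, clipped to $[-L,L]$ for an integer $L$. Define

$$
S=(NT)^{-1/2}\sum_{t,i}\psi_t(U_{t,i})-a_T,
$$

where $a_T$ makes $S$ centred under $Q_{\hat\theta_T}$.

By symmetry within blocks, $S$ has the law of a sum of independent bounded terms under both $m$ and $Q_\theta$. For fixed $\tilde\theta$, both variances tend to $E\{\operatorname{var}(\psi_1\mid Y_1)\}$, by the case hypothesis and (5). Also by (5), the mean under $Q_\theta$ tends to $\tilde\theta^\top E(\psi_1s_p)/\sqrt N$. As $L\to\infty$, these limits tend to $1$ and $\tilde\theta^\top I_{\rm mis}e/\sqrt N$.

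Apply the central limit theorem for each $L$, and then let $L=L_T\to\infty$ sufficiently slowly. Under $m$, we obtain $S-E_mS\Rightarrow\mathcal N(0,1)$. At stationarity,

$$
(\tilde\theta,S)\Rightarrow\big(\vartheta,\ \vartheta^\top I_{\rm mis}e/\sqrt N+\zeta\big),
$$

where $\vartheta\sim\mathcal N(0,\Sigma)$ and $\zeta\sim\mathcal N(0,1)$ are independent. The second component has variance $1+\varrho$. Its covariance with $f(\vartheta)$ is $rf(e)/\sqrt N\neq0$.

Passing to a subsequence and changing the sign of $S$ if necessary, assume $E_mS\le0$. Then change the sign of $f$ if necessary, so that its limiting regression coefficient on $S$ is

$$
\beta=\frac{r|f(e)|}{\sqrt N(1+\varrho)}>0.
$$

Let $\sigma_f^2=\operatorname{var}\{f(\vartheta)\}$ and $\varepsilon=\min\{1,\beta/(16\sigma_f)\}$. Define $\lambda>0$ by $e^{-\varrho\lambda^2/2}=\varepsilon/n$, and put

$$
A=\{S>\lambda(1+\varrho)^{1/2}\},\qquad\Phi_\lambda=\operatorname{pr}(\zeta>\lambda).
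$$

Write $U^{(j)}$ for the array at time $j$. For every $j$,

$$
\operatorname{pr}(U^{(j)}\in A)\to\Phi_\lambda,\qquad\liminf_TE\{f_T(\tilde\theta_j);U^{(j)}\in A\}\ge\beta\lambda\Phi_\lambda.\tag{14}
$$

Since the normal Mills ratio is decreasing,

$$
\limsup_Tm(A)\le e^{-\varrho\lambda^2/2}\Phi_\lambda=\varepsilon\Phi_\lambda/n.
$$

The array can enter $A$ only when a proposed array lies in $A$, whatever the kernel $q_T$. By stationarity, for $j\le n$ the events $\{U^{(j)}\in A\}$ and $B=\{U^{(0)}\in A\}$ therefore differ on a set of probability at most $2\varepsilon\Phi_\lambda+o(1)$.

Split the expectation of $|f_T(\tilde\theta_j)|$ over that set at the level $2\sigma_f\lambda$. Its upper limit is at most

$$
4\sigma_f\varepsilon\lambda\Phi_\lambda+2\sigma_f\varphi(2\lambda)\le\beta\lambda\Phi_\lambda/3
$$

for $n\ge n_0$. By (14), for large $T$ we may take $\omega=\beta\lambda\Phi_\lambda/2$ in (13). The resulting lower bound is at least

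$$
\frac{\beta^2\lambda^2\Phi_\lambda}5\ge\frac{\beta^2\lambda^2\varphi(\lambda)}{5(1+\lambda)}\ge c_0\,n^{-N/r}(\log n)^{1/2}.
$$

The constants in both cases do not depend on the importance densities, the proposals or the subsequence.

Finally, if $N\le r$, then (1) gives, for every fixed $n\ge n_0$,

$$
\operatorname{var}(f_T,P_T)\ge c_0(\log n)^{1/2}-\|f_T\|^2
$$

with probability tending to one. Since $\|f_T\|^2=O_P(1)$, the integrated autocorrelation time diverges in probability. ∎
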